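\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\OB}{\mathsf{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Simpler Proof of the Tight Bounds on the\\
Cost of Adaptivity for the Meyerson Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Meyerson sketch for online facility location turns an arriving point into a
center with probability equal to its distance from the current centers, divided
by the facility price and capped at one. Cohen, Gribelyuk, Manurangsi and
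Stemmer compared a run on an adaptively generated stream with an independent
replay on that stream. They proved that, on streams of aspect ratio at most
$\Delta$, the worst-case ratio of the two expected costs is
$\Theta(\log\Delta/\log\log\Delta)$ in either direction. We give a simpler,
self-contained proof. The main change is in the lower bounds, which now come
from one construction on the line. The generator sweeps a grid until the sketch
opens its second center, and observes nothing afterwards. The rest of the stream
is a circuit of noisy NOT gates: one layer deflates the cost, and two layers
inflate it. For the upper bounds we keep the original charging idea, and derive
the bounds on center count and total cost, in expectation and with high
probability, from a single one-step inequality.
\end{abstract}

\section{Introduction}

An algorithm for \emph{online facility location} serves a stream of points in a
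metric space. For each point it either pays a price $f$ to open a center there,
or pays the distance to a center that is already open. If it opens $K$ centers
and pays $Q$ for routing, its total cost is $C=fK+Q$.

\subsection{The Meyerson Sketch under Adaptive Inputs}

Meyerson's algorithm \cite{Mey01} stores only its center set $S$, and opens an
arriving point $x$ with probability $\min\{1,d(x,S)/f\}$. On streams of $n$
points fixed in advance, its competitive ratio is $\Theta(\log n/\log\log n)$,
which Fotakis \cite{Fot08} showed to be optimal. Random and semi-random arrival
orders are studied in \cite{Mey01,Lan18,KNR23}.

These analyses do not cover a stream that reacts to the centers opened so far.
To measure the effect of such feedback, Cohen, Gribelyuk, Manurangsi and Stemmer
\cite{CGMS26} feed one stream to two runs with independent coins. The generator
of the stream watches the \emph{adaptive run} $\A$, but not the \emph{oblivious
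replay} $\OB$. It \emph{inflates} the cost if $\A$ pays more than $\OB$ in
expectation, and \emph{deflates} it if $\A$ pays less. Their main result
determines how large either effect can be. We know of no other proof of it.

\subsection{Overview of the Results}

We reprove both halves of that result, Theorems 1.2 and 1.3 of \cite{CGMS26}.
The terms are defined in Section~\ref{sec:model}.

\begin{theorem}[Robustness; see Theorem~\ref{thm:upper}]\label{thm:introupper}
Fix $\alpha\ge1$. For $\Lambda\ge16$ there is
$\rho=O(\log\Lambda/\log\log\Lambda)$ such that the following holds in every
semi-metric space with parameter $\alpha$, for every generator, even a two-sided
one, of capped aspect ratio at most $\Lambda$. For $V\in\{K,\,C/f\}$ and every
stopping time $\tau$,
\[
\E[V^\A_\tau]\le\rho\,\E[V^\OB_\tau]
\qquad\text{and}\qquad
\E[V^\OB_\tau]\le\rho\,\E[V^\A_\tau].
\]
For every $\delta\in(0,\frac12]$, with probability at least $1-\delta$, both
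choices of $V$ and all times $t$ satisfy
\[
V^\A_t\le\rho\bigl(V^\OB_t+\ln\tfrac1\delta\bigr)
\qquad\text{and}\qquad
V^\OB_t\le\rho\bigl(V^\A_t+\ln\tfrac1\delta\bigr).
\]
\end{theorem}

The capped aspect ratio never exceeds the aspect ratio, so the next theorem
shows that $\rho$ has the right order.

\begin{theorem}[Attacks; see Theorem~\ref{thm:attack}]\label{thm:introlower}
For all sufficiently large $\Delta$ there is a deterministic one-sided generator
on the real line, with aspect ratio at most $\Delta$ and a fixed stream length
$\tau$, such that
\[
\E[V^\A_\tau]=\Omega\Bigl(\frac{\log\Delta}{\log\log\Delta}\Bigr)\cdot
\E[V^\OB_\tau]
\qquad\text{for all three of } V=K,\ Q,\ C .
\]
A second such generator achieves the same with $\A$ and $\OB$ exchanged.
\end{theorem}

\subsection{Technical Overview}

\paragraph{The attacks.}
Give each presented location a bit in each run, which records whether the run
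holds a center there. For a parameter $R$, we use two operations on these bits.
\begin{itemize}
\item \textbf{The sweep.} Present $0,\,f/R^2,\,2f/R^2,\dots$ until the adaptive
run opens a second center $u$. As in the birthday problem, this takes about $R$
steps. So $u$ is typically at distance about $f/R$ from the center $0$, and the
replay opens it with probability $O(1/R)$.
\item \textbf{The NOT gate.} Present a new point $y$, very close to an old point
$c$, a suitable number of times. A run that holds $c$ is unlikely to open $y$,
and a run that lacks $c$ is likely to open it. In each run the bit of $y$ is the
negation of the bit of $c$, up to error $1/R$.
\end{itemize}
Negating $u$ a total of $R$ times yields about $R$ centers that only the replay
holds. This is deflation. Negating $u$ once, and then negating the result $R-1$
times, yields about $R$ centers that only the adaptive run holds. This is
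inflation. Each gate works on a grid $R^2$ times finer than the previous one, so
the aspect ratio is $R^{O(R)}$.

\paragraph{The upper bounds.}
Following \cite{CGMS26}, we charge an adaptive opening to the nearest replay
center whenever the adaptive run was much likelier to open than the replay. From
the charges and the replay's openings we form a process $Y_t$ with two
properties. Its conditional mean is at least the adaptive opening probability,
and its partial sums are at most $O(\log\Lambda/\log\log\Lambda)\cdot K^\OB_t$
on every path. One comparison lemma then gives every bound in
Theorem~\ref{thm:introupper}.

\paragraph{Relation to the original proof.}
Both operations have precursors in \cite{CGMS26}. Their inflation attack also
tries evenly spaced points until one opens, repeats a nearby point to obtain a
replay-only center, and approaches that center geometrically. Their deflation
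attack uses blocks of a fixed number of copies. Ever larger blocks at ever
smaller scales go back to the lower bounds of \cite{Mey01,Fot08}.

What we add is that certification, extraction and the deflation blocks can all
be the same gate, analyzed once and for one run, and that a sweep starting at
the first center cannot fail. The generator therefore has no failure branches,
no test for success and no waiting rounds after the sweep. A single grid
invariant replaces the distance calculations. One general observation
(Lemma~\ref{lem:cost}) replaces the routing analyses of the two attacks.

In the upper bound, the charging scheme and the exchange of the runs are theirs,
and our changes are smaller. We track the adaptive opening probability in place
of the distance to the charged center, which removes the case of distance zero.
We also compare the runs directly, so that the high-probability cost bound takes
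one concentration step in place of four.

\paragraph{Roadmap.}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:prelims} proves
two general lemmas. Sections~\ref{sec:upper} and~\ref{sec:attack}, which are
independent of each other, prove Theorems~\ref{thm:introupper}
and~\ref{thm:introlower}. Beyond elementary probability, the only result used
without proof is Ville's inequality.

\section{The Model}\label{sec:model}

We work in the model of \cite{CGMS26}. In a \emph{semi-metric space} $(\Mm,d)$
with parameter $\alpha\ge1$, the distance is symmetric and nonnegative, vanishes
exactly on equal points, and satisfies $d(x,z)\le\alpha(d(x,y)+d(y,z))$.
Dividing distances and costs by $f$, we assume from now on that $f=1$.

\medskip\noindent\textbf{Randomness and generators.}
The coins $U_t,U'_t$ ($t\ge1$) are independent and uniform on $(0,1]$. The
generator has private randomness $W$, independent of the coins. Let
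$\Gg_t=\sigma(W,U_{\le t},U'_{\le t})$ and $\E_t=\E[\,\cdot\mid\Gg_t]$. A
generator presents $x_t\in\Mm\cup\{\bot\}$ at step $t$, where $\bot$ means that
it has halted. It is \emph{two-sided} if $x_t$ is $\Gg_{t-1}$-measurable, and
\emph{one-sided} if $x_t$ is a function of $(W,U_{<t})$ alone. Stopping times
refer to $(\Gg_t)$ and may be infinite.

\medskip\noindent\textbf{Opening probabilities and costs.}
The center sets $S^\A_t$ and $S^\OB_t$ start empty. With
$d(x,\emptyset)=\infty$, the opening probabilities are
\[
a_t=\min\{1,d(x_t,S^\A_{t-1})\},\qquad b_t=\min\{1,d(x_t,S^\OB_{t-1})\},
\]
and $a_t=b_t=0$ if $x_t=\bot$. The opening indicators are
$o_t=\mathbf 1\{U_t\le a_t\}$ and $o'_t=\mathbf 1\{U'_t\le b_t\}$, so
$\E_{t-1}[o_t]=a_t$ and $\E_{t-1}[o'_t]=b_t$. A point that the adaptive run
rejects has $a_t<1$ and is routed at cost $a_t$. Thus
\[
K^\A_t=\sum_{s\le t}o_s,\qquad
Q^\A_t=\sum_{s\le t}(1-o_s)a_s,\qquad
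C^\A_t=K^\A_t+Q^\A_t ,
\]
and likewise for the replay, with $o'_s$ and $b_s$.

\medskip\noindent\textbf{Aspect ratios.}
A generator has \emph{aspect ratio} at most $\Delta$ if, almost surely, any two
nonzero distances $p,q$ between presented points satisfy $p\le\Delta q$. It has
\emph{capped aspect ratio} at most $\Lambda$ if they satisfy
$\min\{1,p\}\le\Lambda q$.

\section{Costs, Counts, and a Comparison Lemma}\label{sec:prelims}

For a stopping time $\tau$, the event $\{t\le\tau\}$ belongs to $\Gg_{t-1}$.
Summing over $t$, we see that all nonnegative random variables $X_t$ satisfy
\begin{equation}\label{eq:tower}
\E\Bigl[\sum_{t\le\tau}X_t\Bigr]=\E\Bigl[\sum_{t\le\tau}\E_{t-1}[X_t]\Bigr].
\end{equation}
This lets us analyze the attacks by counting centers only. The first part of the
next lemma is standard \cite{Mey01,CGMS26}.

\begin{lemma}[Costs follow counts]\label{lem:cost}
For either run and every stopping time $\tau$, we have
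$\E[Q_\tau]\le\E[K_\tau]$. If all presented points lie in the interval $[0,1]$
of the real line, then also $\E[Q_\tau]\ge\frac12\E[K_\tau]-1$.
\end{lemma}

\begin{proof}
We use the notation of the adaptive run. The variables $(1-o_t)a_t$ and
$o_t(1-a_t)$ have the same conditional mean, so \eqref{eq:tower} gives
\begin{equation}\label{eq:routing}
\E[Q_\tau]=\E\Bigl[\sum_{t\le\tau}o_t(1-a_t)\Bigr].
\end{equation}
Each center contributes at most $1$ to this sum. The centers opened with
$a_t>\frac12$ are pairwise more than $\frac12$ apart, so $[0,1]$ contains at
most two of them. Every other center contributes at least $\frac12$.
\end{proof}

The second lemma is a Chernoff bound comparing two random sums. It uses the
usual supermartingale method \cite{Fre75,HRMS20}; see \cite{KQ21} for a related
bound against adaptive adversaries.

\begin{fact}[Ville's inequality \cite{Vil39}]\label{fact:ville}
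A nonnegative supermartingale with $Z_0=1$ satisfies
$\Pr[\sup_t Z_t\ge1/\delta]\le\delta$ for every $\delta>0$.
\end{fact}

\begin{lemma}[Comparison]\label{lem:compare}
Let $X_t,Y_t\in[0,B]$ be adapted to a filtration, with
$\E_{t-1}[X_t]\le\E_{t-1}[Y_t]$ for all $t\ge1$. Then
$\E[\sum_{t\le\tau}X_t]\le\E[\sum_{t\le\tau}Y_t]$ for every stopping time
$\tau$. Moreover, for $\varepsilon,\delta\in(0,1]$, with probability at least
$1-\delta$,
\[
\sum_{s\le t}X_s\le(1+\varepsilon)\sum_{s\le t}Y_s
+\frac{4B}{\varepsilon}\ln\frac1\delta\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:tower}. For the second, scale so that
$B=1$, put $\lambda=\varepsilon/(2+\varepsilon)$, and let
$Z_t=\prod_{s\le t}(1+\lambda X_s)(1-\lambda Y_s)$. The $s$th factor is positive
and at most $1+\lambda(X_s-Y_s)$, so $Z_t$ is a supermartingale. By
Fact~\ref{fact:ville} and the inequality $\ln(1+z)\ge z/(1+z)$ for $z>-1$, with
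probability at least $1-\delta$ all $t$ satisfy
\[
\frac{\lambda}{1+\lambda}\sum_{s\le t}X_s-\frac{\lambda}{1-\lambda}\sum_{s\le t}Y_s
\;\le\;\ln Z_t\;\le\;\ln\frac1\delta .
\]
Multiply by $\frac{1+\lambda}{\lambda}\le\frac4\varepsilon$ and use
$\frac{1+\lambda}{1-\lambda}=1+\varepsilon$.
\end{proof}

\section{Robustness Guarantees}\label{sec:upper}

\begin{theorem}[Robustness to inflation and deflation]\label{thm:upper}
Consider a two-sided generator of capped aspect ratio at most $\Lambda$, where
$\Lambda\ge1$, in a semi-metric space with parameter $\alpha$. Fix $\mu>1$ and
set
\[
\theta=\alpha(1+\mu),\qquad \kappa=\theta+1+\log_\mu\Lambda .
\]
Every stopping time $\tau$ satisfies
$\E[K^\A_\tau]\le\kappa\,\E[K^\OB_\tau]$ and
$\E[C^\A_\tau]\le2\kappa\,\E[C^\OB_\tau]$. For $\varepsilon,\delta\in(0,1]$,
each of the bounds
\[
K^\A_t\le(1+\varepsilon)\kappa K^\OB_t+\frac{4\kappa}{\varepsilon}\ln\frac1\delta,
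\qquad
C^\A_t\le2(1+\varepsilon)\kappa\,C^\OB_t+\frac{8\kappa}{\varepsilon}\ln\frac1\delta
\]
holds for all $t$ at once with probability at least $1-\delta$. All of this
remains true with $\A$ and $\OB$ exchanged.
\end{theorem}

\begin{proof}
The hypotheses are symmetric in the two runs, so it suffices to prove the bounds
as written.

\emph{Charging.}
Let $D_t=o_t\,\mathbf 1\{a_t>\theta b_t\}$; in the language of \cite{CGMS26},
this indicates an opening at a \emph{dear} step. If $D_t=1$ then $b_t<1$, so
some $w\in S^\OB_{t-1}$ has $d(x_t,w)=b_t$. Charge step $t$ to one such $w$. If
steps $s<t$ are charged to the same $w$, then $x_s\in S^\A_{t-1}$, and so
\[
a_t\le d(x_t,x_s)\le\alpha(b_t+b_s)<\frac{a_t+a_s}{1+\mu},
\qquad\text{that is,}\qquad a_t<\frac{a_s}{\mu}.
\]
A charged step is an opening other than the first, so its value $a_t$ equals
$\min\{1,p\}$ for a nonzero distance $p$ between presented points. Any two such
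values are within a factor $\Lambda$. Hence each replay center is charged at
most $1+\log_\mu\Lambda$ times.

\emph{Comparison.}
Let $Y_t=D_t+\theta o'_t\in[0,\kappa]$. By the charging bound,
\[
\sum_{s\le t}Y_s\le\kappa K^\OB_t\le\kappa\,C^\OB_t\qquad\text{for all }t .
\]
On the other hand,
\[
\E_{t-1}[Y_t]=a_t\,\mathbf 1\{a_t>\theta b_t\}+\theta b_t\ge a_t .
\]
Both $X_t=o_t$ and $X_t=\frac12\bigl(o_t+(1-o_t)a_t\bigr)$ lie in $[0,1]$ and
have conditional mean at most $a_t$. Their partial sums are $K^\A_t$ and
$\frac12C^\A_t$. Lemma~\ref{lem:compare} with $B=\kappa$ gives all four bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:introupper}]
Let $L=\log_2\Lambda\ge4$ and $\mu=\sqrt L$. Then
$\kappa=\alpha(1+\sqrt L)+1+2L/\log_2L=O(L/\log L)$. Apply
Theorem~\ref{thm:upper} with $\varepsilon=1$ and failure probability $\delta/4$,
and take a union bound over the two quantities and the two directions. Since
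$\ln\frac4\delta\le3\ln\frac1\delta$ for $\delta\le\frac12$, we may take
$\rho=24\kappa$.
\end{proof}

\section{The Inflation and Deflation Attacks}\label{sec:attack}

\begin{theorem}[Attacks]\label{thm:attack}
For every integer $R\ge2$ there are two deterministic one-sided generators on
$[0,1]$, with aspect ratio at most $R^{2R+2}$ and a fixed stream length $\tau$,
that achieve respectively
\begin{align*}
\text{deflation:}&\qquad \E[K^\A_\tau]\le3, &&\E[K^\OB_\tau]\ge R-2;\\
\text{inflation:}&\qquad \E[K^\A_\tau]\ge R-1, &&\E[K^\OB_\tau]\le7 .
\end{align*}
\end{theorem}

\subsection{The Generators}

Let $r_j=R^{-2j}$. Both generators proceed as follows.
\begin{itemize}
\item \emph{Sweep.} Present $0,r_1,2r_1,\dots$ until the adaptive run opens its
second center $u$. This happens at the point $1$ at the latest. Then pad with
copies of $0$, which neither run opens, so that the sweep lasts exactly
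$T=R^2+1$ steps.
\item \emph{Gates.} For $j=1,\dots,R$, gate $j$ takes an earlier point $c_j$ as
its input and presents $R/r_j$ copies of
\[
y_j=c_j-r_{j+1}.
\]
\end{itemize}
They differ only in the inputs:
\[
\text{deflation: }\ c_1=\dots=c_R=u;
\qquad\qquad
\text{inflation: }\ c_1=u,\quad c_2=\dots=c_R=y_1 .
\]
Let $\tau$ be the last step of gate $R$. The whole stream is a function of $u$,
so the generators are deterministic and one-sided.

\medskip\noindent\textbf{Layout properties.}
By induction on $j$,
\begin{equation}\label{eq:grid}
\text{all points presented before gate $j$ lie in $r_j\Z$,\quad and\quad
$y_j\in r_{j+1}\Z\setminus r_j\Z$.}
\end{equation}
In particular, $u$ appears only in the sweep and $y_j$ only in gate $j$, so
whether a run holds one of these points never changes afterwards. A run opens at
most one copy of $y_j$, so $K_\tau$ equals $K_T$ plus the number of $y_j$ that
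it holds. Finally, $1\ge u>y_j\ge r_1-r_2-r_3>0$. The stream thus lies in
$[0,1]\cap r_{R+1}\Z$, and its aspect ratio is at most $R^{2R+2}$.

\subsection{Analysis}

\begin{claim}[Sweep]\label{clm:sweep}
We have $K^\A_T=2$ and $\E[K^\OB_T]\le2$. The replay holds $u$ with probability
at most $2/R$.
\end{claim}

\begin{proof}
By construction $K^\A_T=2$, so $\E[\sum_{t\le T}a_t]=2$. Both runs open $0$ at
the first step. At a nonzero point $x_t$ of the sweep we therefore have
$b_t\le x_t=a_t$, and at the point $0$ we have $b_t=a_t$. Hence
$\E[K^\OB_T]=\E[\sum_{t\le T}b_t]\le2$.

Writing $u=mr_1$, we get
\[
\sum_{t\le T}a_t=1+r_1(1+2+\dots+m)\ge1+\tfrac12R^2u^2 ,
\]
so $\E[u^2]\le2/R^2$. Now condition on $u$. This fixes the stream and leaves the
replay's coins independent and uniform. The point $u$ is presented once, at
distance $u$ from the replay center $0$, so the replay opens it with conditional
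probability at most $u$. The claim follows from
$\E[u]\le\sqrt{\E[u^2]}\le2/R$.
\end{proof}

Say that gate $j$ \emph{errs} in a run if that run ends up holding both of
$c_j,y_j$ or neither of them.

\begin{claim}[NOT gate]\label{clm:gate}
In either run, given any history before gate $j$, the gate errs with probability
at most $1/R$.
\end{claim}

\begin{proof}
Let $k=R/r_j$ be the number of copies. If the run holds $c_j$, it opens each
copy with probability at most $r_{j+1}$. So it opens some copy with probability
at most $kr_{j+1}=1/R$.

If the run lacks $c_j$, then by \eqref{eq:grid} all its centers are at distance
at least $r_j$ from $c_j$, and so at least $p=r_j-r_{j+1}$ from $y_j$. Since
$kp=R-1/R$, it rejects all copies with probability at most
$(1-p)^k\le e^{-kp}\le1/(1+kp)\le1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
The adaptive run holds $u$, and by Claim~\ref{clm:sweep} the replay holds it
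with probability at most $2/R$. We bound gate errors by Claim~\ref{clm:gate}.

\emph{Deflation.} Unless gate $j$ errs, a run holds $y_j$ exactly when it lacks
$u$. So the adaptive run holds $y_j$ with probability at most $1/R$, and the
replay lacks it with probability at most $3/R$. Adding the centers of the sweep,
\[
\E[K^\A_\tau]\le2+R\cdot\tfrac1R=3,
\qquad
\E[K^\OB_\tau]\ge1+R\bigl(1-\tfrac3R\bigr)=R-2 .
\]

\emph{Inflation.} Let $j\ge2$. Unless gate $1$ or gate $j$ errs, a run holds
$y_j$ exactly when it holds $u$. So the adaptive run lacks $y_j$ with
probability at most $2/R$, and the replay holds it with probability at most
$4/R$. Adding the centers of the sweep, and $y_1$ for the replay,
\[
\E[K^\A_\tau]\ge2+(R-1)\bigl(1-\tfrac2R\bigr)\ge R-1,
\qquad
\E[K^\OB_\tau]\le2+1+(R-1)\tfrac4R\le7 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:introlower}]
Take the largest $R$ with $R^{2R+2}\le\Delta$, so that
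$R=\Theta(\log\Delta/\log\log\Delta)$. In each attack one run opens at least
$R-2$ centers in expectation, and the other at most $7$. By
Lemma~\ref{lem:cost}, each of $\E[K_\tau]$, $\E[Q_\tau]$ and $\E[C_\tau]$ is at
least $R/2-2$ in the first run and at most $14$ in the second. All of them are
positive, since either run may route the point $r_1$. So all three ratios are at
least $(R-4)/28$.
\end{proof}

\subsection{Extensions}

The main theorems are now proved. We add two observations for comparison with
the finer statements in \cite{CGMS26}. That paper repeats its inflation attack
in $\Theta(\log R)$ separate regions to obtain a realized ratio of
$\Omega(R/\log R)$ with probability $1-O(1/R)$. Our generator achieves this
without repetition.

\begin{corollary}[High-probability form]
With probability at least $1-7/R$, the inflation generator gives
$K^\A_\tau\ge R-1-4\ln R$ and $K^\OB_\tau\le7+8\ln R$.
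\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:compare} three times, with $B=\varepsilon=1$ and
$\delta=1/R$. Comparing $o'_t$ with $o_t$ during the sweep, where $b_t\le a_t$,
gives $K^\OB_T\le4+4\ln R$. For each run, compare the error indicator of gate
$j$ with the constant $1/R$, conditioning on the history before that gate. This
shows that at most $2+4\ln R$ gates err in each run. Except with a further
probability $4/R$, the replay lacks $u$ and gate $1$ errs in neither run. In
that case, for $j\ge2$, the adaptive run lacks $y_j$, or the replay holds it,
only if gate $j$ errs in that run. Summing gives both bounds.
\end{proof}

\begin{remark}[Explicit constants]
Theorem 5.1 of \cite{CGMS26} has $\E[K^\A_\tau]\ge R-1$,
$\E[Q^\A_\tau]\ge R-2$ and $\E[K^\OB_\tau],\E[Q^\OB_\tau]\le25$, at aspect ratio
$\exp(\Theta(R\log R))$. By Lemma~\ref{lem:cost}, our inflation generator with
parameter $2R$ meets these bounds.

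For deflation, stop after $\lfloor R/2\rfloor-1$ gates. The aspect ratio is then
at most $R^R$, and the count above gives $\E[K^\A_\tau]\le\frac52$ and
$\E[K^\OB_\tau]\ge R/2-2$. Hence $\E[Q^\OB_\tau]\ge R/4-2$. Also
$\E[Q^\A_\tau]\le\frac32$, because the first center contributes nothing to
\eqref{eq:routing}. For $R\ge10$ these imply the numerical bounds in Theorem 6.1
of \cite{CGMS26}.
\end{remark}

\section{Discussion and Open Problems}

\paragraph{How much adaptivity is needed.}
Our generators observe a single number, the time of the second opening, while
Theorem~\ref{thm:upper} allows the generator to see all past coins of both runs.
For the center count and the total cost, this one observation is therefore as
powerful as full information, up to a constant factor in the worst-case ratio.

\paragraph{What is not covered.}
We have not revisited the $k$-clustering application in \cite{CGMS26}, or the
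larger gaps for routing cost alone that it obtains in other metric spaces. Nor
does our argument answer its question about the exact competitive ratio of the
sketch against the offline optimum on adaptive streams.

\end{document}
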